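# Shortest-path voting and the polarization threshold of structural balance dynamics in sparse signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural balance dynamics split a signed network into factions given by the signs of its leading eigenvector. For a two-community block model, Morrison and Gabbay identified the onset of identity polarization with the detectability transition. We determine what replaces this criterion in sparse networks. We take $N\to\infty$ nodes, equal ingroup and outgroup tie densities, and a mean degree $c$ that is either fixed above one or diverges no faster than $(\log N)^{1/5}$. With high probability, and for all tie signs at once, almost every node connected to a single leader follows the majority sign of its shortest paths to that leader, whenever a majority exists. For fixed $c$ we also resolve drawn votes and compute the asymptotic polarization. It is lost when the fraction of ties contradicting identity is of order $1/\log N$, although the communities remain detectable at a constant fraction. For diverging $c$, if the typical number $\kappa$ of shortest paths satisfies $1\ll\kappa\ll c$, the threshold is sharp and equals $\log\kappa\,\log c/(4\log N)$ to leading order. It is not monotone in the density.

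## I. Introduction

Signed networks record both friendly and hostile relationships. Structural balance theory holds that these relationships adjust until the network consists of at most two factions. In the continuous-time model of Refs. [2,3], the factions are given by the signs of the leading eigenvector of the initial network.

Morrison and Gabbay [1] started this model from a block model with two identity groups. They found that the factions align with identity once the community eigenvalue leaves the main spectral band, and they gave a sparse-limit form of the boundary. If the mean degree is $c$ and a fraction $\varepsilon$ of ties contradict identity, their boundary is
$$c(1-2\varepsilon)^2=1. \tag{1}$$
At bounded degree, Eq. (1) is the true threshold for inferring the groups [4,5]. We ask whether it also governs the dynamics there.

In very sparse graphs the leading eigenvalue is produced by a node of high degree [6], a known obstacle to spectral clustering [7]. The extreme eigenvalues are now well understood [8], and for unsigned graphs their eigenvectors are known to be localized [9,10]. Signal recovery under sparse noise has also been studied by the replica method [11].

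Localization does not determine the factions, however. A node with an extremely small eigenvector component still joins one. At $\varepsilon=0$, for example, the Perron–Frobenius theorem makes the factions agree with identity however localized the eigenvector is. The outcome depends on the signs in the far tail of the eigenvector.

We determine those signs for equal ingroup and outgroup densities and for fixed or slowly growing degree. Section II defines the model, and Sec. III states a voting rule for the final state and the overlaps it produces. These are proved in Secs. IV and V, using random graph estimates from the Appendices. Section VI derives the transition boundaries. At fixed degree, they show that $\varepsilon=O(1/\log N)$ is necessary for any nonvanishing polarization.

Several ingredients come from earlier work. Hiesmayr and McKenzie [10] showed that the top eigenvalues of an unsigned sparse graph are ranked by degree and then by number of second neighbors. We prove the version of this that we need. The path expansion goes back to Feenberg [12], and treating a localized tail as a signed sum over shortest paths is the approximation of Nguyen, Spivak and Shklovskii [13]. Our calculation of distances follows the branching process approach of Ref. [14]. What is new is the proof that the shortest-path approximation gives the signs of this eigenvector, the rule for drawn votes, and the resulting phase diagram.

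## II. Generating and evolving sparse signed networks

### A. Stochastic block model

Each of $N$ nodes has an identity $s_x=\pm1$, and the two groups have equal size. Each pair of distinct nodes is tied independently with probability $c/N$, giving an unsigned graph $G$. There are no self-ties. A tie is positive with probability $p^+_{in}$ within a group and $p^+_{out}$ between groups, independently of the others. The signed adjacency matrix is $\mathbf A$.

A tie $xy$ has mean sign $\theta_H+s_xs_y\theta_C$, where
$$\theta_H=p^+_{in}+p^+_{out}-1,\qquad \theta_C=p^+_{in}-p^+_{out},\qquad |\theta_H|+|\theta_C|\le1 .$$
These are the homogeneous and contrast signals $\mu,\nu$ of Ref. [1], divided by the density. Throughout, we assume that
$$c>1\text{ is fixed},\qquad\text{or}\qquad c\to\infty\ \text{ with }\ c\le(\log N)^{1/5}. \tag{2}$$
We write "whp" for "with probability tending to one."

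### B. Structural balance dynamics

The equation $d\mathbf Y/dt=\mathbf Y^2$ with $\mathbf Y(0)=\mathbf A$ has the solution $\mathbf Y(t)=\mathbf A(\mathbf I-t\mathbf A)^{-1}$ [3]. Suppose the largest eigenvalue $\lambda>0$ of $\mathbf A$ is simple, with eigenvector $u$. Then $(1-\lambda t)\mathbf Y(t)$ tends to a positive multiple of $uu^T$ as $t\uparrow1/\lambda$. The faction of node $x$ is therefore $f_x=\operatorname{sgn}u(x)$, where $f_x=0$ means neither faction.

Let $\alpha_x$ be the degree of $x$ and $\beta_x$ the number of nodes at distance two from it. The *leader* $v$ maximizes $(\alpha_x,\beta_x)$ in lexicographic order. We normalize $u(v)=1$ and define the overlaps
$$m_H=\frac1N\sum_x f_x,\qquad m_C=\frac1N\sum_x s_vs_xf_x .$$
The first measures harmony and the second measures identity polarization.

### C. Shortest paths

Paths never repeat a node. For a path $\pi=(v,y_1,\dots,y_m)$, let $\sigma(\pi)$ be the product of its tie signs, and put
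$$T(\pi)=\sum_{i=1}^m(\alpha_{y_i}-1).$$
Let $\mathcal P(x)$ be the set of shortest paths from $v$ to $x$. Write $D(x)$ for their length and $K(x)$ for their number. The relevant scales are
$$\Delta=\frac{\log N}{\log(c^{-1}\log N)},\qquad L=\min\{m\in\mathbb N:\Delta c^{m-1}\ge N\},\qquad \kappa=\frac{\Delta c^{L-1}}N\in[1,c). \tag{3}$$
They describe the maximum degree, the typical distance from $v$, and the mean number of paths of that length to a given node.

Let $Z_i$ be the generation sizes of a Poisson$(c)$ branching process. Let $W=\lim Z_i/c^i$, and let $\zeta=\mathbb P(W>0)$ be the survival probability. For $j\in\mathbb Z$ and $k\ge1$, define
$$q_{jk}=\mathbb E\left[\frac{(\kappa c^jW)^k}{k!}\exp\left(-\frac{\kappa c^{j+1}W}{c-1}\right)\right]. \tag{4}$$
Consider Poisson variables of means $\kappa c^jW$, independent given $W$. Then $q_{jk}$ is the probability that the first nonzero one has index $j$ and value $k$. Hence $\sum q_{jk}=\zeta$, and for fixed $c$ the sum converges uniformly in $\kappa$.

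Finally, let $M_k(\rho)=\mathbb E\operatorname{sgn}(\xi_1+\dots+\xi_k)$ for independent signs $\xi_i$ of mean $\rho$.

## III. The final state

The first result concerns the random graph $G$ alone. The signs may be chosen after seeing it.

**Theorem 1.** *Assume (2). Whp the leader is unique, its component has $(\zeta+o(1))N$ nodes, and there is a set of $o(N)$ exceptional nodes such that the following holds for every assignment of signs to the ties. The largest eigenvalue is simple, $u(v)\ne0$, and $u$ vanishes outside the leader's component. For each nonexceptional $x$ in that component:*

*(a) if $V(x)=\sum_{\pi\in\mathcal P(x)}\sigma(\pi)$ is nonzero, then $f_x=\operatorname{sgn}V(x)$;*

*(b) if $V(x)=0$ and $c$ is fixed, then $f_x=\operatorname{sgn}\sum_{\pi\in\mathcal P(x)}\sigma(\pi)T(\pi)\ne0$.*

Thus each shortest path casts one vote. At fixed degree, a draw goes to the side whose paths have the larger total degree.

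**Theorem 2.** *Assume (2), and let $p^+_{in},p^+_{out}$ depend arbitrarily on $N$. In each of the following cases, $m_H-F(\theta_H)$ and $m_C-F(\theta_C)$ tend to zero in probability.*

*(a) If $c$ is fixed, then $F(0)=0$ and otherwise*
$$F(\theta)=\sum_{j\in\mathbb Z}\sum_{k\ge1}q_{jk}\,(\operatorname{sgn}\theta)^jM_k(\theta^L). \tag{5}$$

*(b) If $\kappa\to\infty$ and $\kappa/c\to0$, then*
$$F(\theta)=\operatorname{erf}\big(\theta^L\sqrt{\kappa/2}\big). \tag{6}$$

## IV. Calculation of the leading eigenvector

### A. Properties of the graph

Put
$$\Lambda=\log N,\qquad \ell=\log\log N,\qquad R=\lceil\ell^2\rceil,\qquad J=\lceil c\ell^2\rceil .$$
Note that $\Delta\asymp\Lambda/\ell$. Constants $C$ may depend on $c$ when $c$ is fixed. Let $n$ be the largest integer with $\Delta c^{n-1}\le N/\Lambda^5$. Then $L-n=O(\ell)$ and $\Lambda/\ell\le n\le C\Lambda$.

A node is *heavy* if its degree exceeds $\eta\Delta$, where $\eta$ is a small absolute constant chosen in App. A. The norm of a graph means the norm of its unsigned adjacency matrix. It bounds the norm of every signed subgraph.

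**Lemma 1.** *Whp the following hold.*

*(a) Every path with at most $\Lambda$ nodes has total degree at most $Cc\Lambda$, and at most $C\ell$ heavy nodes lie within distance $R$ of it.*

*(b) Deleting the heavy nodes leaves a graph of norm at most $\sqrt\Delta/20$.*

*(c) The leader is unique. For every signing, $0.9\sqrt\Delta\le\lambda\le2\sqrt\Delta$ and $\|G-v\|\le(1-\Lambda^{-2})\lambda$.*

Call a path $\pi=(v,y_1,\dots,y_m)$ *regular* if:

- it has no chord, and no $y_i$ lies on a cycle of length three or four;
- no heavy node lies within distance $R$ of any $y_i$ in $G-v$;
- the $y_i$ and their neighbors other than $v$ have degree at most $c\ell^4$;
- $|T(\pi)-(c+1)L|\le\Lambda^{0.72}$.

**Lemma 2.** *Whp the leader's component has $(\zeta+o(1))N$ nodes, and the following hold within it.*

*(a) All but $o(N)$ nodes $x$ satisfy $|D(x)-L|\le\ell$ and, for every $i\ge0$, are reached from $v$ by at most $\ell^5c(2c)^i$ paths of length $D(x)+i$. For $i\le J$ all these paths are regular.*

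*(b) For fixed $c$, all but $o(N)$ nodes $x$ are reached by at most $\ell^{1/8}$ paths of length $D(x)+1$, and satisfy*
$$\Big|\sum_{\pi\in\mathcal P(x)}\xi_\pi T(\pi)\Big|\ge\sqrt\Lambda\,\ell^{-1/4}\quad\text{for every choice of signs }\xi_\pi .$$

*(c) For all but $o(N^2)$ pairs $x,x'$, we have $D(x),D(x')>n$, and the first $n$ steps of the paths in $\mathcal P(x)\cup\mathcal P(x')$ are pairwise disjoint apart from $v$.*

*(d) For fixed $c,j,k$, there are $(q_{jk}+o(1))N$ nodes with $D(x)=L+j$ and $K(x)=k$. If $1\ll\kappa\ll c$, all but $o(N)$ nodes have $D(x)=L$ and $K(x)=(1+o(1))\kappa$.*

The lemmas are proved in Apps. A and B. In the rest of this section, $G$ satisfies both and the signs are arbitrary.

### B. Path expansion setup

By Lemma 1(c), no eigenvector for $\lambda$ vanishes at $v$, so $\lambda$ is simple. For a node set $U\ni v$, let $\mathbf A^U$ be $\mathbf A$ with $U$ deleted, and let $Q^U=(\lambda-\mathbf A^U)^{-1}$. The eigenvalue equation and the block inversion formula give
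$$u(x)=\sum_yA_{vy}Q^{\{v\}}_{yx}\quad(x\ne v),\qquad Q^U_{yx}=Q^U_{yy}\sum_{y'\notin U\cup\{y\}}A_{yy'}Q^{U\cup\{y\}}_{y'x}\quad(x\ne y).$$
Iterating yields the finite expansion
$$u(x)=\sum_{\pi:v\to x}\sigma(\pi)\lambda^{-|\pi|}\Omega(\pi),\qquad \Omega(\pi)=\prod_{i=1}^{|\pi|}\lambda Q^{\{v,y_1,\dots,y_{i-1}\}}_{y_iy_i}. \tag{7}$$
In particular, $u$ vanishes outside the leader's component.

By Cramer's rule the product telescopes into a ratio of determinants. It is therefore defined for any set of nodes other than $v$, and does not depend on their order. Each factor is at least $1$, by Jensen's inequality and $A_{yy}=0$. Each is at most $\Lambda^2$, by Lemma 1(c).

### C. Path weights

Suppose that no heavy node lies within distance $R$ of $y$ in $G-U$. Let $a$ be the degree of $y$ in $G-U$, and expand
$$\lambda Q^U_{yy}=\sum_{k\ge0}\lambda^{-k}\big[(\mathbf A^U)^k\big]_{yy}.$$
Closed walks of length at most $2R$ stay in the graph of Lemma 1(b), whose norm is below $\lambda/2$. The term of order $k$ is thus at most $a\lambda^{-2}2^{2-k}$ in modulus for $2\le k\le2R$. Since $\|(\mathbf A^U)^Re_y\|\le(\lambda/2)^R$, the terms with $k>2R$ total at most $4^{-R}\Lambda^2$. For $\alpha_y\ge1$ we obtain
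$$\lambda Q^U_{yy}\le\exp(3\alpha_y/\lambda^2). \tag{8}$$

Now take any path $\pi$ from $v$. Let $H$ be the set of heavy nodes other than $v$ within distance $R$ of it. Adding $H$ to the nodes of $\pi$ can only increase $\Omega$. Delete $H$ first, and apply Eq. (8) to the remaining factors. Cutting $\pi$ into pieces of at most $\Lambda$ nodes and using Lemma 1(a), we get
$$\Omega(\pi)\le\Lambda^{2|H|}\exp\Big(\frac3{\lambda^2}\sum_i\alpha_{y_i}\Big)\le\exp\big[Cc\ell^2(1+|\pi|/\Lambda)\big]. \tag{9}$$

For a regular path we can be more precise. In the $i$th factor of Eq. (7), $a=\alpha_{y_i}-1$ and the term $k=3$ vanishes. Also $\|(\mathbf A^U)^2e_{y_i}\|^2\le2c^2\ell^8$. The logarithm of this factor is therefore $(\alpha_{y_i}-1)/\lambda^2+O(c^2\ell^8/\lambda^4)$.

Set $\Omega_0=\exp[(c+1)L/\lambda^2]\ge1$. For a regular path of length $O(\Lambda)$, the errors sum to at most $\Lambda^{-0.6+o(1)}$, and so
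$$\frac{\Omega(\pi)}{\Omega_0}=1+\frac{T(\pi)-(c+1)L}{\lambda^2}+O(\Lambda^{-0.55})=1+O(\Lambda^{-0.27}). \tag{10}$$

### D. Proof of Theorem 1

The exceptional nodes are those excluded in Lemma 2(a,b). For any other $x$ in the component, group the terms of $\lambda^{D(x)}u(x)/\Omega_0$ by their excess length $i=|\pi|-D(x)$.

We have $4c/\lambda\le\Lambda^{-1/4}$. By Eq. (9), the terms with $i>J$ total at most
$$e^{Cc\ell^2}\sum_{i>J}(4c/\lambda)^i\le2e^{Cc\ell^2-c\ell^3/4}=O(\Lambda^{-1}).$$
By Eq. (10), the terms with $1\le i\le J$ total $O(\ell^5c^2/\lambda)=o(1)$. The terms with $i=0$ total $V(x)+O(\ell^5c\Lambda^{-0.27})$. Thus
$$\lambda^{D(x)}u(x)/\Omega_0=V(x)+o(1),$$
uniformly in $x$ and in the signs. Since $V(x)$ is an integer, (a) follows.

Now let $c$ be fixed and $V(x)=0$. The terms with $i\ge2$ total $o(1/\lambda)$, and those with $i=1$ total $O(\ell^{1/8}/\lambda)$. The first form of Eq. (10) gives
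$$\frac{\lambda^{D(x)}u(x)}{\Omega_0}=\frac1{\lambda^2}\sum_{\pi\in\mathcal P(x)}\sigma(\pi)T(\pi)+O\Big(\frac{\ell^{1/8}}\lambda\Big).$$
By Lemma 2(b) and $\lambda\le2\sqrt\Delta$, the first term has modulus at least $\ell^{1/4}/(3\lambda)$. It determines the sign, which proves (b). ∎

## V. Calculation of the overlaps

We now prove Theorem 2. The law of $G$ is invariant under relabeling, so we may first fix $G$ and then assign the identities by a uniformly random bisection.

Fix nonexceptional nodes $x,x'$ satisfying Lemma 2(c). Their shortest paths contain at most $\Lambda^2$ nodes. The identities of these nodes are independent fair signs, up to $o(1)$ in total variation.

Split each shortest path into its first $n$ steps and a terminal segment of $O(\ell)$ steps. Condition on $s_v$ and on all identities and signs in the terminal segments. The signs of the initial segments are then independent. Averaging over interior identities shows that a segment ending at $y$ has mean sign
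$$\theta_H^n+s_vs_y\theta_C^n. \tag{11}$$

Let $\theta$ be whichever of $\theta_H,\theta_C$ has the larger modulus. The other contributes at most $2^{-n}$ to Eq. (11). Put $\chi_x=1$ if we chose $\theta_H$, and $\chi_x=s_vs_x$ if we chose $\theta_C$.

We claim that, given $s_v,s_x,s_{x'}$, the variables $\chi_x\sigma(\pi)$ for $\pi\in\mathcal P(x)$, together with their counterparts for $x'$, are within $o(1)$ in total variation of independent signs. Those belonging to $x$ have mean
$$\rho_x=(\operatorname{sgn}\theta)^{D(x)}|\theta|^L,$$
and likewise for $x'$. There are at most $\Lambda^{1/4}$ paths and at most $\Lambda^{1/4}$ terminal ties. We distinguish two cases.

1. If $|\theta|\le1-\ell^3/\Lambda$, then both Eq. (11) and $\rho_x$ are $O(e^{-\ell^2})$. Both joint laws are within $o(1)$ of uniform.
2. Otherwise, a tie $yy'$ has sign $\chi_y\chi_{y'}\operatorname{sgn}\theta$ except with probability at most $\ell^3/\Lambda$. Whp all terminal ties have these signs. On that event, Eq. (11) gives $\chi_x\sigma(\pi)$ the mean $(\operatorname{sgn}\theta)^{D(x)}|\theta|^n+O(2^{-n})=\rho_x+O(\ell^4/\Lambda)$.

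This proves the claim.

For fixed $c$, Theorem 1 makes $f_x$ an odd function of the votes that equals the majority whenever there is one. Under independent identically distributed votes, a drawn pattern and its negative are equally likely, so draws contribute nothing to the mean. In case (b), draws have probability $o(1)$ because $K(x)\to\infty$. In both cases, $\chi_xf_x$ and $\chi_{x'}f_{x'}$ are asymptotically independent, with means $M_{K(x)}(\rho_x)$ and $M_{K(x')}(\rho_{x'})$.

Average over $x,x'$ and use Lemma 2(d). The overlap $N^{-1}\sum\chi_xf_x$ has mean $F(\theta)+o(1)$ and variance $o(1)$. For (a) this uses the oddness of $M_k$. For (b) it uses $M_k(\rho)=\operatorname{erf}(\rho\sqrt{k/2})+o(1)$ uniformly in $\rho$. That estimate follows from the central limit theorem when $\rho\sqrt k$ is bounded, and from Chebyshev's inequality when it diverges.

The other overlap carries an extra factor $s_vs_x$. Its second moment is $o(1)$ because $s_xs_{x'}$ is asymptotically fair. This agrees with $F$, which is $o(1)$ on $[-\frac12,\frac12]$. ∎

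## VI. Transition boundaries

### A. A single noise parameter

Take $p^+_{in}=1-\varepsilon$ and $p^+_{out}=\varepsilon$, with $0\le\varepsilon\le\frac12$. This is the special case of Ref. [1] that leads to Eq. (1). Here $\theta_H=0$ and $\theta_C=1-2\varepsilon$. All limits below are in probability.

**Corollary.** *Assume (2).*

*(a) For fixed $c$, $m_C\to\zeta$ if and only if $\varepsilon\log N\to0$, and $m_C\to0$ if and only if $\varepsilon\log N\to\infty$. If $\varepsilon\log N\to a$, then*
$$m_C=\sum_{j,k}q_{jk}M_k\big(e^{-2a/\log c}\big)+o(1). \tag{12}$$

*(b) Suppose $1\ll\kappa\ll c$, and set*
$$\varepsilon_*=\frac{\log\kappa\,\log c}{4\log N}. \tag{13}$$
*For fixed $\delta>0$, $m_C\to1$ if $\varepsilon\le(1-\delta)\varepsilon_*$, and $m_C\to0$ if $\varepsilon\ge(1+\delta)\varepsilon_*$.*

*(c) Let $c\to\infty$ with $c\le\frac12(\log N)^{1/5}$, and let $\varepsilon=(\log c)^2/(8\log N)$. There are mean degrees $c_1<c_2$, both $(1+o(1))c$, such that $m_C\to1$ at $c_1$ and $m_C\to0$ at $c_2$.*

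*Proof.* We have $L\sim\log N/\log c$. Each $M_k$ is continuous, fixes $0$ and $1$, and maps $(0,1)$ into itself. Part (a) then follows from Eq. (5) and the uniform convergence of $\sum q_{jk}$.

In (b), $(1-2\varepsilon)^L\sqrt\kappa$ tends to infinity in the first case and to zero in the second.

For (c), note that $\log_c\kappa=\lceil y\rceil-y$, where $y=\log(N/\Delta)/\log c$. This $y$ is continuous in $c$, and falls by a diverging amount when $c$ is multiplied by $1+1/\ell$. We can therefore choose $c_1<c_2$ in that range with $\kappa_1=c_1^{2/3}$ and $\kappa_2=c_2^{1/3}$. Their thresholds are asymptotic to $4\varepsilon/3$ and $2\varepsilon/3$. ∎

Part (c) has a simple explanation. Adding ties can shorten the typical distance to the leader by one step, so that many voting paths are replaced by far fewer.

### B. General affinities

In either case of Theorem 2, fix $(p^+_{in},p^+_{out})$ anywhere in the unit square other than its four corners. Then $|\theta_H|,|\theta_C|<1$, and both overlaps vanish. The assortative and harmonious regions of Ref. [1] thus shrink to corners as $N\to\infty$.

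The two corners with hostile ingroup ties also become ordered when $1\ll\kappa\ll c$. If every initial tie is hostile, then $\theta_H=-1$, and Eq. (6) gives $|m_H|\to1$. Almost all nodes end in one faction, because almost all lie at the same distance from the leader. If all ingroup ties are hostile and all outgroup ties are friendly, then $|m_C|\to1$, and the final factions are sorted by identity.

## VII. Discussion

### A. Structure

In the range (2), the signs of the leading eigenvector are governed by shortest paths to one node. A path of length $L$ retains a fraction $\theta^L$ of the signal, and at fixed degree only a bounded number of paths typically vote. This accounts for the scale $1/\log N$. Methods that reach the detectability threshold combine far more paths [5].

### B. Dynamics

The agreement between detectability and polarization found in Ref. [1] therefore cannot be extended to bounded degree, even with a different constant in Eq. (1). Our results are asymptotic, and the proofs need $\sqrt\Delta\gg c^2$, which requires extremely large networks. They do not conflict with the simulations of much denser networks in Ref. [1].

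We have not treated unequal ingroup and outgroup densities, or degrees above $(\log N)^{1/5}$. For diverging $c$, we have not computed the overlaps when $\kappa$ or $c/\kappa$ stays bounded.

## Appendix A: The leader and the spectral gap

We prove Lemma 1. We repeatedly use the tail estimate
$$\mathbb P\big(\mathrm{Bin}(N,c/N)\ge a\Delta\big)=N^{-a+o(1)}\qquad(a>0\text{ fixed}). \tag{A1}$$

### 1. Heavy nodes

The expected number of paths with at most $\Lambda$ nodes is at most $\Lambda Nc^\Lambda$. Given one such path, the number of other ties meeting it is dominated by a binomial of mean $c\Lambda$. A Chernoff bound gives the first claim of (a).

Suppose $m=\lceil C\ell\rceil$ heavy nodes lie within distance $R$ of such a path. Attach them one at a time, by paths of length at most $R$, to form a tree. The expected number of trees of this shape with $m$ marked nodes is at most
$$\Lambda Nc^\Lambda\big(2\Lambda(R+1)c^R\big)^m=N^{1+\log c+o(m)}.$$
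To be heavy, each marked node needs at least $\eta\Delta/2$ non-tree ties to unmarked nodes. These events are independent, with joint probability at most $N^{-\eta m/2+o(m)}$. For large $C$ the product tends to zero, which proves (a).

For (b) we use Theorem 2.1 of Ref. [15], in the following form. Whp, if all ties at any set of at most $10N/c$ nodes are removed and the remaining maximum degree is $d'$, then the remaining adjacency matrix is within $C_0(\sqrt c+\sqrt{d'})$, in norm, of the expected adjacency matrix of $G$. Here $C_0$ is absolute.

Whp there are at most $N^{1-\eta/2}$ heavy nodes. Deleting them thus leaves norm at most $c+C_0(\sqrt c+\sqrt{\eta\Delta})$. A small $\eta<1/2$ gives (b).

Call a node a *hub* if its degree is at least $2\Delta/3$. By Eq. (A1), the expected number of pairs of hubs within distance $2R$ is at most $N^{-1/3+o(1)}$. The expected number of hubs whose $R$-ball contains a cycle is at most $N^{-2/3+o(1)}$. So whp the $R$-balls about the hubs are disjoint induced trees. Also, whp no two nodes have three common neighbors.

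Ties between heavy nodes form a graph of degree $O(\ell)$. The matrix of ties from heavy to nonheavy nodes has a Gram matrix with diagonal entries at most $\alpha_x$ and off-diagonal row sums $O(\ell)$. Let $\mathbf B$ be the unsigned adjacency matrix of $G$ with the hubs deleted. Adding the three kinds of ties gives
$$\|G\|\le2\sqrt\Delta,\qquad \|\mathbf B\|\le\big(\sqrt{2/3}+1/20+o(1)\big)\sqrt\Delta\le0.87\sqrt\Delta. \tag{A2}$$

### 2. Selection of the leader

Let $X$ be Poisson$(c)$ and, given $X$, let $X'$ be Poisson$(cX)$. Comparing binomial and Poisson probabilities gives
$$\mathbb P(\alpha_x=a,\beta_x=b)=(1+o(1))\,\mathbb P(X=a,X'=b)$$
uniformly for $a\le\Lambda$ and $b\le\Lambda^3$. Larger values have probability $O(N^{-3})$. For two nodes, the probability of prescribed values together with mutual distance above four factorizes with the same accuracy. Closer pairs of hubs have expected number $o(1)$.

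Fix a large constant $\Gamma$. Let $(a_*,b_*)$ be the lexicographically largest pair with
$$N\,\mathbb P\big((X,X')\succeq(a_*,b_*)\big)\ge\Gamma .$$
Then $a_*\sim\Delta$ and $N\mathbb P(X>a_*)<\Gamma$. Ratios of Poisson probabilities give
$$N\mathbb P(X\ge a_*+2)=o(1),\qquad N\mathbb P(X=a_*+1-i)\le\Gamma\Lambda^i\quad(i\ge0). \tag{A3}$$

Put $w=\lceil\Lambda^{0.45}\rceil$, and let $Y$ be Poisson with mean $m\ge\Delta/2$. If $b\le m+\ell\sqrt m$, then $\mathbb P(Y=b+i)\ge e^{-2}\mathbb P(Y=b)$ for $0\le i\le\sqrt m/\ell$. Also $\mathbb P(Y>m+\ell\sqrt m)\le e^{-\ell^2/3}$. Since $w\ell/\sqrt m\to0$, it follows that uniformly in $b$,
$$\mathbb P(b\le Y\le b+w)\le o(1)\,\mathbb P(Y\ge b)+e^{-\ell^2/3}. \tag{A4}$$

Call $x$ a *candidate* if $(\alpha_x,\beta_x)\succeq(a_*,b_*-w)$. By Eqs. (A3) and (A4) and the maximality of $(a_*,b_*)$, the expected number of candidates is $\Gamma+o(1)$. By the same equations, the expected number of pairs of candidates with equal degree and with $\beta$ values within $w$ is $o(1)$.

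Chebyshev's inequality shows that some node reaches $(a_*,b_*)$ with probability at least $1-1/\Gamma-o(1)$. So, with probability at least $1-1/\Gamma-o(1)$, the leader is unique, is a candidate, and satisfies
$$\beta_x<\beta_v-w\qquad\text{whenever }x\ne v\text{ and }\alpha_x=\alpha_v. \tag{A5}$$

For a hub $x$, put $t_x=(a_*+2-\alpha_x)\ell^2$. Let $\gamma_x$ be the largest degree at distance one or two from $x$. Given $\alpha_x\le a_*+1$, Bernstein's inequality shows that
$$|\beta_x-c\alpha_x|\le C\big(\sqrt{c\Delta t_x}+t_x\big),\qquad \gamma_x\le C(c+t_x) \tag{A6}$$
fail with probability at most $\Lambda^3e^{-t_x}$. By Eq. (A3), these bounds hold whp for all hubs.

### 3. The gap

The $2$-ball about $v$ is an induced tree, so conjugation by a diagonal sign matrix makes all its ties positive. On the normalized indicators of its three spheres, the quadratic form of $\mathbf A$ is then tridiagonal, with off-diagonal entries $\sqrt{\alpha_v}$ and $\sqrt{\beta_v/\alpha_v}$. Hence $\lambda^2\ge\alpha_v+\beta_v/\alpha_v$ for every signing. Define $z>0$ by
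$$z^2=\alpha_v+\frac{\beta_v-w/2}{\alpha_v}=\alpha_v+c+o(1).$$

We show that $\|G-v\|<z$. Let $\mathbf E$ have as its columns the neighbor indicators $E_x$ of the hubs $x\ne v$. By Eq. (A2), $\|\mathbf B\|\le0.9z$. Taking a Schur complement, it suffices to prove that
$$\sum_{k\ge0}z^{-k}\,\mathbf E^T\mathbf B^k\mathbf E\prec z^2\mathbf I .$$

The terms with $k\ge R$ have total norm $O(0.9^R\Delta)$. The other terms are diagonal and vanish for odd $k$, because the balls about the hubs are disjoint trees. Moreover,
$$\|E_x\|^2=\alpha_x,\qquad \|\mathbf BE_x\|^2=\beta_x,\qquad \|\mathbf B^2E_x\|^2\le2\beta_x\gamma_x .$$
The diagonal entry at $x$ is therefore at most
$$\alpha_x+\beta_x/\alpha_v+C\beta_x\gamma_x/\Delta^2. \tag{A7}$$

If $\alpha_x=\alpha_v$, the last term is $O(c(c+\ell^2)/\Delta)=o(w/\Delta)$. By Eq. (A5), expression (A7) is then at most $z^2-w/(3\alpha_v)$.

If $\alpha_x=\alpha_v-i$ with $i\ge1$, then $t_x\le3i\ell^2$. By Eq. (A6), expression (A7) is at most $\alpha_v-i+c+o(i)\le z^2-1/2$.

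Thus $\|G-v\|<z$. Since $\lambda^2-z^2\ge w/(2\alpha_v)$ and $\lambda\le2\sqrt\Delta$, part (c) holds with probability at least $1-1/\Gamma-o(1)$. Letting $\Gamma\to\infty$ completes the proof. ∎

## Appendix B: Paths from the leader

We prove Lemma 2.

### 1. Conditioning

Fix a node $v$, and let $S_i$ be its sphere of radius $i$. Condition on all ties meeting $\{v\}\cup S_1$. Assume that these ties form a tree in which $|S_1|\sim\Delta$, $|S_2|\sim c\Delta$, and the degrees in $S_1$ are $O(c+\ell^2)$. All other pairs remain independently tied with probability $c/N$.

It suffices to prove the lemma uniformly under this conditioning. Indeed, the conditioning determines whether $v$ is a candidate, and the expected number of candidates is bounded. So whp no candidate meeting these assumptions violates the lemma. By App. A, the leader is such a candidate with probability at least $1-1/\Gamma-o(1)$, and $\Gamma$ is arbitrary.

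### 2. Counting paths

After its first two steps, a path can use a conditioned tie only by returning to $S_2$. In the expected number of paths, an ordinary step contributes a factor at most $c$. A return to $S_2$, together with the at most two conditioned steps that follow it, contributes at most $N^{-1/2}$. Therefore
$$\mathbb E\,\#\{\text{paths of length }m\text{ from }v\}\le|S_2|\,(c+N^{-1/2})^{m-2}. \tag{B1}$$
For $m=O(\Lambda)$, returning paths account for a fraction $O(mN^{-1/2})$ of this bound.

Condition on the presence of a nonreturning path with $|m-L|\le2J$. Together with the conditioned ties, it forms a tree on at most $\Lambda^2$ nodes. It can fail to be regular in four ways.

- A chord or a short cycle has probability at most $N^{-1+o(1)}$.
- A heavy node other than $v$ within distance $R$ has probability at most $N^{-\eta+o(1)}$.
- A degree above $c\ell^4$ within distance one has probability at most $\Lambda^2e^{-2c\ell^4}$.
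- An excessive deviation of $T$ on a chordless path has probability at most $2\exp(-\Lambda^{0.24}/C)$, by Bernstein's inequality with variance $O(c\Lambda)$.

The sum is $O(e^{-c\ell^4})$. The expected number of irregular paths with $|m-L|\le2J$ is thus
$$O\big(NJc^{2J+1}e^{-c\ell^4}\big)=o(N). \tag{B2}$$

### 3. The inner ball

Expose the spheres successively up to $S_n$. While the ball has $O(N/\Lambda^5)$ nodes, $|S_{i+1}|$ is conditionally binomial with mean $c|S_i|(1-O(\Lambda^{-4}))$. Apply Chebyshev's inequality with relative tolerance $|S_i|^{-1/4}$ at each step. The tolerances and the failure probabilities decrease geometrically and sum to $o(1)$. Hence whp
$$|S_i|=(1+o(1))\Delta c^{i-1}\qquad(1\le i\le n). \tag{B3}$$

Let $g_i$ count the nodes of $S_i$ with more than one shortest path from $v$. The conditional mean of $g_{i+1}$ is at most $cg_i+c^2|S_i|^2/N$. Stopping when Eq. (B3) first fails, summing, and applying Markov's inequality, we get whp
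$$g_n\le\Lambda^{-4}|S_n|. \tag{B4}$$

Fix a breadth-first tree of the ball, and let $y,y'$ be independent uniform nodes of $S_n$. Consider pairs of nonreturning paths of length $n$ that share exactly their first $i$ steps and are disjoint afterwards. Their expected number is at most $|S_2|c^{2n-i-2}$ for $i\ge2$, and at most $C|S_2|(c+\ell^2)c^{2n-4}$ for $i=1$. The total is $O(\ell^2\Delta c^{2n-2})$. So whp, given the ball,
$$\mathbb P(\text{the tree paths to }y,y'\text{ meet outside }v)\le\ell^3/\Delta. \tag{B5}$$

Now let $c$ be fixed and put $t=\sqrt\Lambda\,\ell^{-1/4}$. Let $T_0(y)$ be the contribution to $T$ from levels $1,\dots,n-1$ of the tree path to $y$. It is determined by the ties exposed so far.

Given the presence of two paths that are disjoint apart from $v$, the difference of their $T_0$ values contains an independent binomial term of variance $\asymp\Lambda$. This term counts the ties from levels $2,\dots,n-1$ of the first path to nodes outside both paths and $S_1$. The difference therefore lies in $[-4t,4t]$ with probability $O(\ell^{-1/4})$.

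By a first moment bound and Eq. (B5), whp $\mathbb P(|T_0(y)-T_0(y')|\le4t)=o(1)$ given the ball. This probability is at least $\mathbb P(|T_0(y)-a|\le2t)^2$ for every $a$. Hence
$$\sup_a\mathbb P\big(|T_0(y)-a|\le2t\big)=o(1). \tag{B6}$$

### 4. Reaching the ball

Choose $x,x'$ independently and uniformly. Whp they lie outside the ball, where no ties have yet been exposed. Their neighborhoods in the outside graph, to depth $O(\ell)$, have $N^{o(1)}$ nodes whp. They can therefore be coupled whp to two independent Poisson branching processes of mean $c'=c(1-O(\Lambda^{-5}))$.

Realize each process by thinning a Poisson$(c)$ process, and call its generation sizes $Z'_i$. Then
$$\mathbb E(Z_i-Z_i')/c^i=O(i\Lambda^{-5}),\qquad \mathbb E(Z_i/c^i-W)^2=c^{-i}/(c-1).$$

Call a tie from generation $i$ to $S_n$ a *hit*. Such a hit completes a path of length $n+1+i$, which we write as $L+j$. Given the trees, the hit counts are independent binomials. They are asymptotically Poisson, with means
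$$Z'_i|S_n|c/N=(W+o_{\mathbb P}(1))\,\kappa c^j \tag{B7}$$
whenever $c^i\to\infty$. The expected number of hits before index $j$ is $O(\kappa c^{j-1})$.

Let $j_*$ be the least $j$ with $\kappa c^j\ge\ell$. On survival of the branching process, whp there is a hit by index $j_*$. On extinction, whp $x$ is not connected to $v$. The first hit determines $D(x)$. For a node in the leader's component, it follows that whp
$$|D(x)-L|\le\ell,\qquad \kappa c^{D(x)-L}\le c\ell. \tag{B8}$$

By Eq. (B1) and Markov's inequality, whp the number of paths of length $L+j$ to $x$ is at most
$$\ell(j+\ell+1)^2\,\kappa c^j\,(1+N^{-1/2})^{L+j}$$
for all $j\ge-\ell$ simultaneously. Together with Eqs. (B2) and (B8), this proves (a).

In particular, whp there are at most $\Lambda^{1/4}$ earliest hits for $x$ and $x'$ together. Given their number, their endpoints in $S_n$ are independent and uniform, up to $o(1)$ in total variation. By Eq. (B4), whp each earliest hit corresponds to exactly one shortest path. Equation (B5) then proves (c).

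For fixed $c$, Eq. (B7) now gives $\mathbb P(D(x)=L+j,K(x)=k)=q_{jk}+o(1)$. When $1\ll\kappa\ll c$, we have $W\to1$ in probability. Whp there is then no hit before index $0$, and there are $(1+o(1))\kappa$ hits at index $0$. The outcomes for $x$ and $x'$ are asymptotically independent, so the corresponding fractions of nodes concentrate. This proves (d) and the statement about the component's size.

Finally, for fixed $c$, both $D(x)-L$ and $K(x)$ are tight on the leader's component. By Eq. (B1), so is the number of paths of length $D(x)+1$. This gives the first claim of (b).

A regular shortest path through $y\in S_n$ has $T(\pi)=T_0(y)+O(\ell^5)$. Condition on all but one of the endpoints in $S_n$, and apply Eq. (B6) to the remaining one. For each choice of signs, $|\sum\xi_\pi T(\pi)|<t$ then has probability $o(1)$. Since $K(x)$ is tight, a union bound over the $2^{K(x)}$ choices proves the second claim of (b). ∎
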